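# A Sharp Log-Star Threshold for Re-noising in Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Zhang analyze a diffusion sampler that repeats a two-part cycle: a Probability Flow ODE step overshoots the next noise level, and a forward noising step returns halfway. With one score evaluation per cycle, $\tilde O(d)$ cycles suffice in dimension $d$. We ask how many evaluations the ODE step must make before sublinearly many cycles can work. For mixtures of a Gaussian and random codes, the kind of data behind the known lower bounds, the answer with exact scores is $\log^*d+O(1)$. Let the number of cycles lie between $\sqrt d$ and $d$, with polylogarithmic margins. Below the threshold, every explicit Runge–Kutta step with bounded coefficients misses almost all of the codes' mass. Above it, a simple first-order step samples these mixtures in total variation with $\tilde O(\sqrt d)$ evaluations, on a fixed grid and with no rejection step. For nonnegative coefficients we identify the output law: it raises the cumulative mixture weights to an explicit power $\theta$. Splitting the ODE step into $1,2,4,6,\dots$ Euler steps gives $\theta=O(1/B)$ and then $\theta\asymp1/\log B,\ 1/\log\log B,\ 1/\log\log\log B,\dots$, where $B$ is the dimension times the step size.

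## 1 Introduction

Diffusion models generate samples by reversing a noising process, using either a stochastic differential equation or the Probability Flow ODE [15]. Jain and Zhang [10] combine the two. Their sampler follows the ODE across two grid intervals and then adds forward noise across one. The noise converts the Wasserstein error of the ODE step into KL divergence. For any data with finite second moment, $\tilde O(d/\varepsilon)$ such cycles give KL error $\varepsilon^2$.

The score is frozen throughout their ODE step. One could instead evaluate it $m$ times before adding the same noise. This should improve the dependence on $\varepsilon$, but its effect on the dependence on $d$ is unclear. We ask:

> *How many score evaluations must separate two noising steps before the sampler can succeed with far fewer than $d$ cycles?*

We answer this for mixtures of a Gaussian and random codes. Up to an additive constant depending on the accuracy, the answer is $\log^*d$, the number of logarithms needed to bring $d$ down to $1$ or below. The negative half is a worst-case lower bound for explicit Runge–Kutta methods of every order. The positive half shows that the standard hard instances can be sampled in $\tilde O(\sqrt d)$ evaluations without adaptivity and without reducing the noise. We prove it for this family with exact scores, and do not claim it for arbitrary data.

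The threshold comes from a race inside each cycle. Noise occasionally gives one codeword posterior weight of order $1/B$. The ODE step must raise that weight to nearly $1$ before the next noising step, or the codeword is lost. Each score evaluation exponentiates the rescaled weight once, so about $\log^*B$ evaluations are needed.

### 1.1 Related Work

**ODE steps followed by noise.** This design appears in practical samplers [12, 18], and with Langevin correctors in [6]. Under minimal assumptions, the guarantee of [10], its second-order extension [20], and those of [2, 5, 14] are all linear in $d$. For DDPM with exact scores, a Gaussian example gives an $\Omega(\sqrt d)$ lower bound [11].

**Query complexity.** Xun and Price [19] used random codes to prove an $\tilde\Omega(\sqrt d)$ lower bound for inexact scores. Chen and Wang [7] matched it on random codes by first locating the critical noise level. Chen et al. [4] and Wang and Zhang [16] matched it for general data, using state-dependent steps, reduced noise and rejection corrections.

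The last two papers also show that a sampler as robust to $L^2$ score error as DDPM needs $\tilde\Omega(d)$ queries. This gives a nearly linear lower bound for $m=1$. It does not cover $m\ge2$, because deterministic inner stages have no such robustness guarantee. Our lower bound extends to $m=\log^*d-O(1)$, and we also determine what the sampler outputs.

**Random codes.** The collapse of the exact reverse process onto one of exponentially many points was described in [3]. Gao and Jiao [9] use a Gaussian plus random atoms to prove sharp regularity bounds for the exact dynamics. We borrow this type of instance, in the Poisson form used in information theory [1]. We also use soft covering, which goes back to Wyner [17], and Euler's threshold $1/e$ for iterated exponentials (see [8]).

## 2 Preliminaries and Setup

**Forward process and grid.** We use the rescaled process of [10, Appendix A.3], indexed by its noise variance. Let $\phi_t$ be the density of $\mathcal N(0,tI_d)$. For a data law $\mu$, put $p_t=\mu*\phi_t$ and $s(t,\cdot)=\nabla\log p_t$. The Probability Flow ODE is $dz/dt=-s(t,z)/2$. The grid is $t_k=\delta e^{kh}$ for $-1\le k\le K$, with $t_K=T$.

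**The ODE step.** An explicit $m$-stage Runge–Kutta method is an array $(\kappa_{ii'})_{0\le i'<i\le m}$ with row sums $\bar\kappa_i$. Its last row gives the update. The case $m=1$ is the rescaled update of [10]. We single out two families.

- *Euler splitting:* all $\kappa_{ii'}=1/m$.
- *Probing* with $\kappa\in(0,1]$: $\kappa_{i,i-1}=\kappa$ for $1\le i<m$, $\kappa_{m,m-1}=1$, and all other entries are zero.

**Assumption 2.1.** $\bar\kappa_m=1$, and $\sum_{i'<i}|\kappa_{ii'}|\le\Gamma$ for every $i$.

Both families satisfy this with $\Gamma=1$.

**Assumption 2.2.** Fix positive weights $\alpha_0,\dots,\alpha_J$ summing to one, and levels $1\le\tau_1<\dots<\tau_J\le2$. Put $v=d^{10}$, $\delta=d^{-2}$ and $T=d^{11}$. Let $\Pi_1,\dots,\Pi_J$ be independent Poisson processes on $\mathbb R^d$ with intensities $\rho_j=\alpha_j(2\pi e\tau_j)^{-d/2}$. The data law is
$$\mu\propto\sum_{j=0}^J\alpha_j\nu_j,\qquad \nu_0=\mathcal N(0,vI_d),\qquad \nu_j=\rho_j^{-1}\sum_{y\in\Pi_j}\phi_v(y)\,\delta_y .$$

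Thus $\nu_j$ is a random quantization of $\nu_0$ that becomes decodable at noise level $\tau_j$. Its mass has mean one and exponentially small variance. The sampler is scale-equivariant, so one may equivalently take data with second moment about $d$, $\delta=d^{-12}$ and $T=d$. Note that $K=13\log d/h$.

### 2.1 Notations

We write $\log_i$ for the $i$-fold logarithm, $\log^*x=\min\{i:\log_ix\le1\}$, $\sigma(x)=1/(1+e^{-x})$, and $\Phi$ for the standard normal distribution function. Put
$$\ell=\log d,\qquad B=hd,\qquad \eta=\max\{h\sqrt d,\ 1/B\}^{1/8}.$$
So $\eta$ is small when $\sqrt d\ll1/h\ll d$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\Gamma$ and the $\alpha_j,\tau_j$. In particular, they do not depend on $m$.

## 3 Main Results

**Algorithm 1** (ODE step with $m$ evaluations, then noising).

1. Draw $Z_K\sim\mathcal N(0,TI_d)$.
2. For $k=K,\dots,1$:
   - Put $\Delta=t_k-t_{k-2}$, $r_i=t_k-\bar\kappa_i\Delta$ and $x_0=Z_k$.
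   - For $i=1,\dots,m$, compute $x_i=Z_k+\frac\Delta2\sum_{i'<i}\kappa_{ii'}\,s(r_{i'},x_{i'})$.
   - Draw $\xi\sim\mathcal N(0,I_d)$ and set $Z_{k-1}=x_m+\sqrt{t_{k-1}-t_{k-2}}\;\xi$.
3. Output $Z_0$. Its law given $\mu$ is denoted $\hat p_\delta$.

The output depends on the method through one number. For $\zeta>0$, define recursively
$$w_i(\zeta)=\sigma\Big(-\log(B\zeta)+B\sum_{i'<i}\kappa_{ii'}w_{i'}(\zeta)\Big),\qquad \bar w(\zeta)=\sum_{i<m}\kappa_{mi}w_i(\zeta),\tag{1}$$
and put
$$\theta=2\int_0^{e\Gamma}\Phi\Big(\sqrt B\,\big(\bar w(\zeta)-\tfrac12\big)\Big)\,d\zeta .\tag{2}$$
With $S_j=\alpha_0+\dots+\alpha_j$, let
$$\mu^{(\theta)}\propto\alpha_0^\theta\,\nu_0+\sum_{j=1}^J\big(S_j^\theta-S_{j-1}^\theta\big)\nu_j .$$
In particular $\mu^{(1)}=\mu$. Expectations in the next statements are over the codes.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, if all $\kappa_{ii'}\ge0$, then*
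$$\mathbb E\,\mathrm{TV}\big(\hat p_\delta,\ \mu^{(\theta)}*\phi_\delta\big)\lesssim m\,\eta\log^4d .$$

This covers Heun's method and classical RK4 as well as our two families. Each component is sampled correctly, and the error lies in the mixture weights. The next theorem allows coefficients of either sign.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, if $\log_mB\ge1$, then*
$$\mathbb E\,\mathrm{TV}\big(\hat p_\delta,\ \nu_0*\phi_\delta\big)\lesssim\frac1{\log_mB}+m\,\eta\log^4d .$$

With too few stages, the sampler therefore returns only the Gaussian component, however small the fixed weight $\alpha_0$ is.

**Proposition 3.3.** *Let $B$ be large and $m\le B^{1/8}$.*

*(a) For Euler splitting, $\theta\lesssim1/B$ if $m=1$, and $\theta\asymp_m1/\log_{\lfloor m/2\rfloor}B$ as $B\to\infty$ for fixed $m\ge2$. Uniformly in $m$,*
$$\theta=\Big(1-\frac{2\log^*B}m\Big)_++O\Big(\frac{\log(2m)}m\Big).$$

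*(b) For probing with fixed $\kappa$ and $m>\log^*B$, we have $\theta=2e\kappa+O_\kappa\big(1/(m-\log^*B)\big)$.*

The unbiased probing parameter is therefore $\kappa=1/(2e)$. The choice $\kappa=1/2$ iterates the second-order implicit midpoint rule. It gives $\theta\to e$ and oversamples the codes.

**Corollary 3.4.** *For each $\varepsilon>0$ there is an integer $C_\varepsilon$ such that the following holds for large $d$ and all $K$ with $\sqrt d\log^{50}d\le K\le d/\log^{50}d$.*

*(a) Every method satisfying Assumption 2.1 with $m\le\log^*d-C_\varepsilon$ has $\mathbb E\,\mathrm{TV}(\hat p_\delta,p_\delta)\ge1-\alpha_0-\varepsilon$.*

*(b) Probing with $\kappa=1/(2e)$ and $m=\log^*d+C_\varepsilon$ has $\mathbb E\,\mathrm{TV}(\hat p_\delta,p_\delta)\le\varepsilon$.*

*In the same range of $K$, Euler splitting with $m\le\log d$ has $\mathbb E\,\mathrm{TV}(\hat p_\delta,p_\delta)\to0$ if and only if $m/\log^*d\to\infty$.*

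## 4 Proof Sketch

This section is informal. Complete proofs are in the appendices.

**Background and heavy atoms.** Relative to the Gaussian, $p_t$ is proportional to $\alpha_0+\sum_yW_y$, with one term for each atom $y$. Until the sampler settles near an atom, the small terms add up to a deterministic background $F(t)$. As $t$ decreases through $\tau_j$, this background falls from $S_j$ to $S_{j-1}$ in a window of width about $d^{-1/2}$.

Call an atom heavy if its posterior weight is about $1/B$ or more, and write that weight as $\sigma(-\log(B\zeta))$. At the start of a cycle, the values $\zeta$ form approximately a Poisson process of constant intensity $2\log(F(t_k)/F(t_{k-1}))$. This intensity is $O(h\sqrt d)$, so two heavy atoms rarely compete.

### 4.1 One cycle

A heavy atom pulls the sampler toward itself in proportion to its weight. This gives recursion (1), and the ODE step raises $\log W_y$ by $B\bar w(\zeta)$. The noising step then lowers it by an $\mathcal N(B/2,B)$ amount. So the atom captures the sampler with the probability appearing in (2). Otherwise the sampler is released, and soft covering shows that its law is again flat.

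The uncaptured mass is thus multiplied by $(F(t_{k-1})/F(t_k))^\theta$ in each cycle. These factors telescope to give Theorem 3.1. As a check, the exact ODE has $\bar w(\zeta)\approx(1-\zeta)_+$, which gives $\theta=1$.

### 4.2 The iterated logarithm

The rescaled weights $X_i=B\max_{i'\le i}w_{i'}$ satisfy $X_i\le\zeta^{-1}e^{\Gamma X_{i-1}}$. Capture requires $X_{m-1}\gtrsim B$. For $\zeta$ of order one, this takes a tower of height $\log^*B-O(1)$. Probing attains that height, because the iteration $X\mapsto(\kappa/\zeta)e^X$ started at zero diverges exactly when $\zeta<e\kappa$.

## 5 Conclusion

On random-code mixtures, an ODE step followed by noising can succeed with about $\sqrt d$ cycles once it makes $\log^*d+O(1)$ score evaluations per cycle. Below this threshold it fails throughout the range from about $\sqrt d$ to about $d$. The formal order of the integrator does not determine which case occurs. Our results are asymptotic, and we have not optimized the logarithmic factors. We leave open whether a fixed-grid sampler of this form has sublinear complexity for every data distribution, and how much score error it can tolerate.

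## Appendix A: Proof of Theorems 3.1 and 3.2

Both theorems are trivial unless $m\ell^4\eta$ is below a small constant, so we assume that it is. The definition of $\eta$ then gives
$$h\sqrt d\le\eta^8,\qquad B^{-1}\le\eta^8,\qquad \sqrt h\le d^{-1/4}\le\eta^8 .$$
In particular $d$ is large and $B\ge\ell^{32}$. We use these relations without comment. A quantity is *negligible* if it is $O(d^{-a})$ for every fixed $a$.

Let $Q_k$ be the Markov kernel of cycle $k$, and let $\|\cdot\|_1$ be twice the total variation distance. We use $\|\phi_b(\cdot-x)-\phi_b(\cdot-x')\|_1\le|x-x'|/\sqrt b$, and $\|\phi_r-\phi_t\|_1\lesssim\sqrt d\,|r/t-1|$. If a chain $Z'$ has kernels $Q_k'$ and the same initial law as $Z$, telescoping gives
$$\|\mathrm{law}(Z_0)-\mathrm{law}(Z_0')\|_1\le\sum_k\mathbb E\|Q_k(Z_k',\cdot)-Q_k'(Z_k',\cdot)\|_1 .\tag{3}$$

### A.1 The score as a Poisson sum

We need four standard facts [13] about a Poisson process $\Pi$ of intensity $\rho$. Its restrictions to disjoint sets are independent. A sum $\sum_{y\in\Pi}g(y)$ has mean $\rho\int g$ and variance $\rho\int|g|^2$. Finally, Mecke's formula states that $\mathbb E\sum_{y\in\Pi}g(y,\Pi)=\rho\int\mathbb E\,g(y,\Pi\cup\{y\})\,dy$.

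For $y\in\Pi_j$ define
$$W_y(t,x)=(e\tau_j/t)^{d/2}e^{-|y-x|^2/2t},\qquad P(t,x)=\alpha_0+\sum_yW_y(t,x).$$
With $c_t=v/(v+t)$, completing the square gives $p_t(x)\propto\phi_{v+t}(x)P(c_tt,c_tx)$. Hence
$$s(t,x)=-\frac x{v+t}+c_t\,(\nabla\log P)(c_tt,c_tx).\tag{4}$$

Let $\chi$ be the density of $(d-|G|^2)/2$, where $G\sim\mathcal N(0,I_d)$. Stirling's formula gives $\chi\lesssim d^{-1/2}$, $|\chi'|\lesssim d^{-1}$, and $\chi(x)\ge e^{-C\ell^2}$ for $|x|\le3\ell\sqrt d$. The mass of $\chi$ on $|x|\ge\ell\sqrt d$ is negligible.

Put $\beta_j(t)=\frac d2\log(t/\tau_j)$. Since $\rho_jW_y(t,x)=\alpha_j\phi_t(y-x)$, the values $\log W_y(t,x)$ for $y\in\Pi_j$ have intensity
$$\alpha_je^{-u}\chi(u+\beta_j(t))\,du .\tag{5}$$
Define
$$F(t)=\alpha_0+\sum_{j\ge1}\alpha_j\int_{-\infty}^{\beta_j(t)}\chi,\qquad f(t)=\sum_{j\ge1}\alpha_j\chi(\beta_j(t)).$$
Taylor's formula gives
$$F(t_k)-F(t_{k-1})=\tfrac12Bf(t_k)+O(h^2d).\tag{6}$$

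For the next lemma, fix a base point $(t,z)$ and a unit vector $n$. Write $W_y=W_y(t,z)$ and $G_y=(y-z)/\sqrt t$. With a large constant $C_1$, put
$$\Xi_y=\exp\Big\{C_1\Big(\tfrac{|G_y|}{\sqrt d}+|G_y\cdot n|+h\big||G_y|^2-d\big|\Big)\Big\},\qquad \Omega_y=W_y\Xi_y .$$

**Lemma A.1.** *(a) Let $|r/t-1|\le3\Gamma h$ and $x=z+an+D$, with $|a|\le\sqrt t$ and $|D|\le\sqrt{t/d}$. Then $W=W_y(r,x)$ satisfies*
$$W+\sqrt t\,|\partial_nW|+t|\partial_n^2W|\lesssim\Omega_y,\qquad \sqrt t\,|\nabla W|+t|\nabla\partial_nW|\lesssim\Omega_y(1+|G_y|),$$
*and $\pm t\nabla^2W\preceq C\,\Omega_y(I+G_yG_y^\top)$.*

*(b) $\mathbb E\sum_y\Omega_y(I+G_yG_y^\top)\preceq CI$.*

*(c) For fixed $p,q\ge0$ and $0\le g\le1$, up to a negligible term,*
$$\mathbb E\sum_yW_y\Xi_y^q(1+|G_y|)^p\,g(\log W_y)\lesssim d^{p/2}\sum_j\int g(u)\chi(u+\beta_j(t))\,du .$$

*Proof.* We have
$$\log\frac W{W_y}=\frac d2\log\frac tr+\frac{|G_y|^2}2\Big(1-\frac tr\Big)+\frac{(y-z)\cdot(x-z)}r-\frac{|x-z|^2}{2r}.$$
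The first two terms sum to $O(h||G_y|^2-d|+h^2d)$. This bounds $W$. For the derivatives use $\nabla W=W(y-x)/r$, and absorb powers of $1+|G_y\cdot n|$ into $\Xi_y$.

In (b) and (c), the mean formula turns each sum into expectations over a standard Gaussian $G$. Fixed moments of $\Xi$ are bounded because $h\le d^{-1/2}$, so Cauchy–Schwarz gives (b). In (c), the event $||G|^2-d|>\ell\sqrt d$ contributes negligibly. Off this event, $|G|^2\le2d$ and $\mathbb E[\Xi^q\mid|G|]\lesssim1$. ∎

### A.2 Gaussian data and quiet cycles

**Lemma A.2.** *Run the cycles with the score of $\mathcal N(y,v_0I)$, where $v_0\ge0$.*

*(a) The stages satisfy $x_i-y=g_i(x_0-y)$, with $g_i=1+O\big(\frac{ht_k}{v_0+t_k}\big)$ and $g_i^2=\frac{v_0+r_i}{v_0+t_k}(1+O(h^2))$.*

*(b) Start at index $k'$ from an isotropic Gaussian or a point. Let $V_k$ be the coordinate variance of $Z_k$ divided by $v_0+t_k$, and let $M_k=|\mathbb EZ_k-y|^2/(v_0+t_k)$. Then*
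$$|V_k-1|\lesssim h+\frac{v_0+t_k}{v_0+t_{k'}}|V_{k'}-1|,\qquad M_k\lesssim\frac{v_0+t_k}{v_0+t_{k'}}M_{k'} .$$

*Proof.* Put $\bar h=(t_{k-1}-t_{k-2})/(v_0+t_{k-1})\le h$. The score is linear, so induction on $i$ gives $g_i=1-\frac{\bar\kappa_i\Delta}{2(v_0+t_k)}+O(\bar h^2)$. This proves (a). It also gives
$$V_{k-1}=(1-\bar h)(1+O(\bar h^2))V_k+\bar h,\qquad M_{k-1}=(1-\bar h)(1+O(\bar h^2))M_k .$$
Iterate these relations, using $\bar h^2\le h\bar h$ and $Kh^2\le1$. ∎

Let $Q_k^0$ be the kernel for the data law $\nu_0$. By Lemma A.2, its chain started from $\mathcal N(0,TI)$ is within $O(h\sqrt d)$ of $\phi_{v+t_k}$ at every index $k$. Put $\gamma=\phi_v$. For $t_k\le4$ we also have $\|\gamma Q_k^0-\gamma\|_1\lesssim\sqrt d/v$.

Call cycle $k$ *active for class $j$* if $|\beta_j(t_k)|\le2\ell\sqrt d$, and *quiet* if it is active for no class. A cycle is active for at most one class, and there are $O(\ell/(h\sqrt d))$ active cycles.

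**Lemma A.3.** *In a quiet cycle, $\mathbb E\|Q_k(z,\cdot)-Q_k^0(z,\cdot)\|_1\le d^{-8}$ for every $z$.*

*Proof.* Let $(r,\bar x)$ be a stage of the Gaussian cycle started at $z$. Apply Lemma A.1 at the base point $(r',x')=(c_rr,c_r\bar x)$, where $|\beta_j(r')|\ge\frac32\ell\sqrt d$ for all $j$. Split the atoms into three groups.

- Atoms with $\log W_y>\frac12\ell\sqrt d$ exist with negligible probability, since $\mathbb E\sum W_y\le1$.
- Atoms with $|\log W_y|\le\frac12\ell\sqrt d$ contribute negligibly to $\mathbb E\sum\Omega_y(1+|G_y|)^2$, by part (c).
- For the remaining atoms, $\sqrt{r'}\sum\nabla W_y$ and $\sum\Omega_y(I+G_yG_y^\top)$ have negligible variance, by part (c). The first has mean zero by symmetry, and the second has mean at most $CI$.

So outside an event of negligible probability, $|\nabla P(r',x'+D)|\le d^{-10}/\sqrt{r'}+C|D|/r'$ for $|D|\le\sqrt{r'/d}$. By (4) and $P\ge\alpha_0$,
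$$\Big|s(r,\bar x+D)+\frac{\bar x}{v+r}\Big|\lesssim\frac{d^{-10}}{\sqrt r}+\frac{|D|}r\qquad\text{for }|D|\le\sqrt{r/d}.$$
The differences $D_i$ between true and Gaussian stages therefore satisfy $|D_i|\lesssim h(d^{-10}\sqrt{t_k}+\max_{i'<i}|D_{i'}|)$. By induction $|D_m|\le d^{-10}\sqrt{t_k}$. The added noise has variance of order $ht_k$, which finishes the proof. ∎

### A.3 One active cycle from a fixed point

In this subsection and the next, cycle $k$ is active for class $j$. Write $t=t_k$ and $b=t_{k-1}-t_{k-2}=ht(1+O(h))$. Put $r_i'=c_{r_i}r_i$. Fix $z$ with $|z|\le2\sqrt{vd}$.

Call an atom *heavy* if $W_y(t,z)\ge\omega:=\eta^3/B$, and *light* otherwise. Note that $\omega\ge1/d$. Define
$$R^2=t(d-2\beta_j(t)),\qquad u(x)=\frac{R^2-|x|^2}{2t},\qquad \mathcal A=\{x:\log\omega\le u(x)\le\ell\}.$$
For $y\in\Pi_j$ we have $\log W_y(t,z)=u(z-y)$. On $\mathcal A$, we have $|x|=\sqrt{td}\,(1+O(\ell/\sqrt d))$. By (5),
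$$\rho_j\,\mathrm{vol}(\mathcal A)\lesssim h\sqrt d/\eta^3 .\tag{7}$$
Call $y$ a *candidate* if $y\in\Pi_j$ and $z-y\in\mathcal A$. By (5) and (7), the expected number of pairs of candidates is $O(\eta h\sqrt d)$. The expected number of heavy atoms that are not candidates is $O(d^{-3/2})$, which is also $O(\eta h\sqrt d)$.

Let $L(r,x)=\alpha_0+\sum_{y\text{ light}}W_y(r,x)$. This field is independent of the heavy atoms. Put $L_i=\mathbb EL(r_i',z)$, which does not depend on $z$. Since $\mathbb EL(t,z)=F(t)+O(\ell/\sqrt d)$ and $\|\phi_{r_i'}-\phi_t\|_1\lesssim h\sqrt d$, we have $L_i=F(t)+O(h\sqrt d)$.

**Lemma A.4.** *Fix a unit vector $n$ and a constant $c_0>0$. Outside an event of probability $O_{c_0}(m\eta h\sqrt d)$, the following holds at $(r_i',z+an+D)$ for all $i<m$, $|a|\le\frac12$ and $|D|\le2\eta/\sqrt d$:*
$$h\|\nabla^2L\|\le c_0,\qquad h|\nabla L|\le\frac{c_0\eta}{\sqrt d},\qquad |L-L_i|+|\partial_nL|\lesssim\frac\eta{\sqrt B}.$$
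*Moreover, $\mathbb E|\nabla L(r_i',z)|\lesssim\ell$.*

*Proof.* Lemma A.1(c) with $g(u)=e^u\mathbf 1\{e^u\le\omega\}$ gives
$$\mathbb E\sum_{y\text{ light}}W_y^2\,\Xi_y^q(1+|G_y|)^p\lesssim d^{p/2}\,\omega/\sqrt d .\tag{8}$$

*The Hessian.* Let $M=\sum_{\text{light}}\Omega_y(I+G_yG_y^\top)$. By Lemma A.1(b), (8) and Chebyshev's inequality, $n^\top Mn\lesssim1$ and $h\|M\|$ is below any fixed constant, except with probability $O(h^2d^{3/2}\omega)=O(\eta^3h\sqrt d)$. Since $\pm\nabla^2L\preceq CM$ throughout the region, we obtain
$$h\|\nabla^2L\|\le c_0/4,\qquad |n^\top\nabla^2L\,D|\lesssim(n^\top Mn)^{1/2}(D^\top MD)^{1/2}\lesssim\eta/\sqrt B .\tag{9}$$

*The mean on the segment $D=0$.* The function $\mathbb EL(r_i',\cdot)$ is the convolution of $\phi_{r_i'}$ with a function that is bounded by one and radial about $z$. Its Laplacian is therefore $O(\sqrt d)$. By the divergence theorem, its gradient at distance $|a|$ from $z$ is $O(|a|/\sqrt d)$. This is below all the required bounds.

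*Fluctuations on the segment.* Let $Y(a)$ be the centered value of $L$ or $\partial_nL$ at $z+an$. We have $\sup_a|Y(a)|^2\le2|Y(0)|^2+2\int|Y'|^2$. So Lemma A.1(a) and (8) give $\mathbb E\sup_a|Y(a)|^2\lesssim\omega/\sqrt d$. For $\nabla L$, the same argument gives $\omega\sqrt d$. Apply Markov's inequality at the thresholds $\eta/\sqrt B$ and $c_0\eta/(4h\sqrt d)$. The failure probabilities per stage are $O(\eta/\sqrt d)$ and $O(\eta h\sqrt d)$.

Now (9) extends the bounds on $\nabla L$ and $\partial_nL$ to $D\ne0$. The change in $L$ itself is at most $|D|\sup|\nabla L|\lesssim\eta^2/B$.

*The last claim.* Atoms with $W_y\le\min(\omega,d^{-1/2})$ contribute a centered sum with variance $O(1)$. The other light atoms have $\log W_y\in[-\ell/2,0]$. By Lemma A.1(c), their gradient norms have expected sum $O(\ell)$. ∎

**Lemma A.5.** *Condition on the heavy atoms.*

*(a) If there is none, then $\mathbb E\|Q_k(z,\cdot)-\phi_b(\cdot-z)\|_1\lesssim m\eta h\sqrt d$.*

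*(b) Suppose the only heavy atom is a candidate $y$. Put $u=u(z-y)$ and $n=(y-z)/|y-z|$. Outside an event of probability $O(m\eta h\sqrt d)$, the stages have the form $x_i=z+\sqrt{t/d}\,A_in+D_i$, where $|D_i|\le\eta/\sqrt d$ and*
$$\begin{aligned}A_i&=B\sum_{i'<i}\kappa_{ii'}w_{i'}\big(1+O(\ell/\sqrt d)\big)+O(\eta/\sqrt B),\\ w_i&=\sigma\Big(u+o_i+A_i\big(1+O(\ell/\sqrt d)\big)+O(\eta/\sqrt B)\Big).\end{aligned}\tag{10}$$
*The offsets $o_i=-\log F(t)+O(\ell h\sqrt d)$ are deterministic and do not depend on $y$ or $z$.*

*Proof.* Work on the event of Lemma A.4, with $c_0$ small in terms of $\Gamma$ and $\alpha_0$. Within distance one of $z$, both $|x|/(v+r_i)$ and $|c_{r_i}x-x|$ are $O(d^{-4})$.

(a) By (4) and induction on $i$, we have $|x_i-z|\le\eta/\sqrt d$ and
$$|x_i-z|\le Ch\max_{i'}|\nabla L(r_{i'}',z)|+\tfrac12\max_{i'<i}|x_{i'}-z|+Cd^{-4}.$$
By the last claim of Lemma A.4, the contribution of this event to $\mathbb E|x_m-z|/\sqrt b$ is $O(m\ell\sqrt h)$. Finally, $\ell\sqrt h=\ell h\sqrt d/\sqrt B\le\eta h\sqrt d$.

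(b) Write $x_i=z+a_in+D_i$ with $D_i\perp n$. Let $w_i=W_y/(W_y+L)$, evaluated at $(r_i',c_{r_i}x_i)$. By (4),
$$s(r_i,x_i)=w_i\frac{y-x_i}{r_i}+\frac{c_{r_i}\nabla L}{W_y+L}+O(d^{-4}).$$
Project this orthogonally to $n$, and then along $n$. Induction on $i$ gives $|D_i|\le C(h+c_0)\eta/\sqrt d\le\eta/\sqrt d$ and $|a_i|\lesssim h\sqrt d$. So every stage lies in the region of Lemma A.4. Since $\Delta/2=ht(1+O(h))$, the component along $n$ gives the first line of (10).

Put $\varrho=|y-z|$, so that $\varrho^2=R^2-2tu$. At stage $i$,
$$\log W_y=\Big[\frac d2\log\frac{e\tau_j}{r_i}-\frac{R^2}{2r_i}\Big]+\frac t{r_i}u+\frac{2a_i\varrho-a_i^2}{2r_i}+O(1/d).$$
The bracket is deterministic, vanishes at $r_i=t$, and is $O(\ell h\sqrt d)$. The second term is $u+O(h\ell)$, and $h\ell\le\eta/\sqrt B$. The third is $A_i(1+O(\ell/\sqrt d))$. Let $o_i$ be the bracket minus $\log L_i$, and use $L=L_i+O(\eta/\sqrt B)$. ∎

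### A.4 One active cycle from the Gaussian law

In this subsection all $\kappa_{ii'}\ge0$. Let $A(u)$ be the value of $A_m$ obtained from (10) with every error term deleted. It is nondecreasing and lies in $[0,B]$. Induction on the stages shows that $A(u)\le1$ when $e^u\le c/B$.

We use the following *monotonicity* twice. If every argument of $\sigma$ in the error-free recursion is perturbed by at most $\varsigma$, then the resulting $A_m$ lies between $A(u-\varsigma)$ and $A(u+\varsigma)$. The same holds for (1).

Define a radial map and two radial densities, each of total mass $\mathrm{vol}(\mathcal A)$:
$$\Psi(x)=x-\sqrt{t/d}\;A(u(x))\frac x{|x|},\qquad H_0=\int_{\mathcal A}\phi_b(\cdot-x)\,dx,\qquad H_1=\int_{\mathcal A}\phi_b(\cdot-\Psi(x))\,dx .$$

**Lemma A.6.**
$$\mathbb E\Big\|\gamma Q_k-\gamma-\sum_{y\in\Pi_j}\gamma(y)\,(H_1-H_0)(\cdot-y)\Big\|_1\lesssim m\eta h\sqrt d .$$

*Proof.* Consider the case of Lemma A.5(b), and put $A_i^*=B\sum_{i'<i}\kappa_{ii'}w_{i'}$. If $A_i^*\le\ell^2$, the multiplicative errors in (10) change the argument of $\sigma$ by $O(\ell^3/\sqrt d)=O(\eta/\sqrt B)$. If $A_i^*>\ell^2$, then $w_i$ and $\sigma(u+o_i+A_i^*)$ are both negligibly close to one. So after negligible changes to the $w_i$, monotonicity applies with $\varsigma=C\eta/\sqrt B$. It yields
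$$\frac{|x_m-y-\Psi(z-y)|}{\sqrt b}\lesssim\frac{A(u+\varsigma)-A(u-\varsigma)+\eta}{\sqrt B}.\tag{11}$$
A change of variables gives
$$\int_{\log\omega}^\infty e^{-u}\big(A(u+\varsigma)-A(u-\varsigma)\big)du\le(e^\varsigma-e^{-\varsigma})\int_{\log\omega}^\infty e^{-u}A(u)\,du\lesssim\varsigma B^2 .$$
Hence the integral of (11) over candidates, against the intensity (5), is $O(\eta h\sqrt d)$.

Combine this with Lemma A.5(a) and the bounds following (7). The expected $L^1$ distance from $Q_k(z,\cdot)$ to
$$\phi_b(\cdot-z)+\sum_{y\text{ candidate}}\big[\phi_b(\cdot-y-\Psi(z-y))-\phi_b(\cdot-z)\big]$$
is then $O(m\eta h\sqrt d)$. Integrate against $\gamma(z)\,dz$. The region $|z|>2\sqrt{vd}$ contributes negligibly. Replacing $\gamma*\phi_b$ by $\gamma$ costs $O(\sqrt d/v)$. Replacing $\gamma(z)$ by $\gamma(y)$ in the sum costs at most $2\rho_j\int_{\mathcal A}\|\gamma(\cdot+x)-\gamma\|_1dx\lesssim\sqrt{d/v}$. ∎

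**Lemma A.7.** *There is a deterministic function $H_k^{\rm in}\ge0$, supported on $\{\ell^3\le u\le2B\}$, such that with $q_k=\rho_j\int H_k^{\rm in}$,*
$$\mathbb E\Big\|\gamma Q_k-(1-q_k)\gamma-\sum_{y\in\Pi_j}\gamma(y)H_k^{\rm in}(\cdot-y)\Big\|_1\lesssim m\ell^3\eta h\sqrt d,$$
$$1-q_k=\big(F(t_{k-1})/F(t_k)\big)^\theta+O(\ell^3\eta h\sqrt d).$$

*Proof.* In $H_0$ and $H_1$, write the noise as $\sqrt b\,\xi$ and put $\xi_1=\xi\cdot x/|x|$. Restrict to $|\xi_1|\le\ell$ and $||\xi|^2-d|\le\ell\sqrt d$. This discards a negligible fraction of the mass and preserves radial symmetry. Expanding the square gives
$$u(\Psi(x)+\sqrt b\,\xi)=u(x)+A(u(x))-\tfrac B2-\sqrt B\,\xi_1+O(1).\tag{12}$$
The left side has derivative at most $-c\sqrt B$ in $\xi_1$, so its subprobability density is $O(B^{-1/2})$. The same statements hold for $H_0$, with $A=0$.

Split $H_1$ into $H^{\rm out}$, $H^{\rm mid}$ and $H_k^{\rm in}$ according to whether $u\le-\ell^3$, $|u|<\ell^3$ or $u\ge\ell^3$. By (7) and the density bound, $\rho_j\int H^{\rm mid}\lesssim\ell^3\eta h\sqrt d$. By (12), $H_0$ is supported on $u\le-\ell^3$, and all these functions are supported on $|u|\le2B$.

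*Released mass is flat.* Let $H$ be $H_0$ or $H^{\rm out}$. Since $H$ is radial, it equals the density of $u$ under $\rho_jH\,dx$ divided by (5). The lower bound on $\chi$ gives $H\le e^{u+C\ell^2}\le e^{-\ell^3/2}$. So for each $z'$, the sum $\sum_{y\in\Pi_j}H(z'-y)$ has negligible variance $\rho_j\int H^2$. Replacing $\gamma(y)$ by $\gamma(z')$ as in Lemma A.6, we get
$$\mathbb E\Big\|\sum_{y\in\Pi_j}\gamma(y)H(\cdot-y)-\Big(\rho_j\int H\Big)\gamma\Big\|_1\lesssim\sqrt{d/v}.$$
As $H_0$ and $H_1$ have equal mass, Lemma A.6 now gives the first claim.

*The captured mass.* Use (5), (7) and (12), together with $\alpha_j\chi(u+\beta_j(t))=f(t)+O(\ell/d)$ for $|u|\le\ell$. This gives
$$q_k=f(t)\int_{\log\omega}^{\ell}e^{-u}\,\Phi\Big(\frac{A(u)-B/2}{\sqrt B}\Big)du+O(\ell^3\eta h\sqrt d).$$
Substitute $\zeta=F(t)e^{-u}/B$, which ranges over $[F(t)/(Bd),\,F(t)/\eta^3]$. By monotonicity and the estimate on $o_i$, the ratio $A(u)/B$ lies between the two values $\bar w(\zeta e^{\pm C\ell h\sqrt d})$. For $\zeta\ge e\Gamma$, induction in (1) gives $\Gamma Bw_i\le1$, so the integrand of (2) is negligible there. Therefore
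$$q_k=\theta\,\frac{Bf(t)}{2F(t)}+O(\ell^3\eta h\sqrt d).$$
The second claim follows from (6), since $\theta\le2e\Gamma$ and $Bf(t)\lesssim h\sqrt d$. ∎

### A.5 Captured mass stays captured

**Lemma A.8.** *In the setting of Lemma A.7,*
$$\mathbb E\Big\|\Big(\sum_{y\in\Pi_j}\gamma(y)H_k^{\rm in}(\cdot-y)\Big)Q_{k-1}\cdots Q_1-q_k\,\nu_j*\phi_\delta\Big\|_1\lesssim q_k\,h\sqrt d .$$

*Proof.* By Mecke's formula, we may add a fixed atom $y$ to $\Pi_j$ and start at $y+x$, with $x$ in the support of $H_k^{\rm in}$. We may also assume $|y|\le2\sqrt{vd}$. It suffices to show that the output is within expected distance $O(h\sqrt d)$ of $\phi_\delta(\cdot-y)$.

Let $Z'$ be the chain with the same start and the score $(y-\cdot)/r$ of the point mass at $y$. It is independent of the other atoms. By Lemma A.2(b) and $\delta=d^{-2}$, its output is within $O(h\sqrt d)$ of $\phi_\delta(\cdot-y)$. We compare the two chains using (3).

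Along $Z'$, let $N=|Z'-y|^2/r$ at the current level $r$, so that $\log W_y=\frac d2\log(\tau_j/r)+\frac12(d-N)$. Initially $N=d+O(\ell\sqrt d)$ and $\log W_y\ge\ell^3-1$. By Lemma A.2(a), outside an event of negligible probability, each cycle starting with $|N-d|\le d/4$ ends with
$$N'-d=e^{-h}(N-d)+O(\ell\sqrt B).$$
Since $\ell\sqrt B=o(B)$, we get $|N'-d|\le d/4$ and $N'-N\le B$. The term $\frac d2\log(\tau_j/r)$ gains $B/2$ per cycle, so $\log W_y$ does not decrease from one cycle to the next. Within a cycle, $r_i$ is at most the starting level and $N$ changes by $O(h^2d)$. Hence $\log W_y\ge\ell^3-O(1)$ at every stage.

Let $P_{\rm rest}=P-W_y$. Apply Lemma A.1 at the point where (4) evaluates $P$ for a given stage. By Markov's inequality, except with probability $O(d^{-10})$, we have $P_{\rm rest}+\sqrt r\,|\nabla P_{\rm rest}|\le d^{11}$ on the ball of radius $\frac12\sqrt{r/d}$ around that point. On this ball, the two scores differ by at most
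$$\frac{|\nabla P_{\rm rest}|+P_{\rm rest}|\nabla\log W_y|}{W_y},$$
which is negligible. There are at most $d^3$ stages in total. Induction over the stages of each cycle, as in Lemma A.3, bounds the sum in (3) by $O(d^{-7})$. ∎

### A.6 Proving Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $k_0$ be the largest index with $t_{k_0}\le4$. All earlier cycles are quiet. By Lemmas A.2 and A.3, the law of $Z_{k_0}$ is within expected distance $O(h\sqrt d)$ of $\gamma$.

Set $q_k=0$ in quiet cycles, and put $U_k=\prod_{k<i\le k_0}(1-q_i)$. In each cycle, apply Lemma A.3 or Lemma A.7 to the uncaptured part $U_k\gamma$. Apply Lemma A.8 to the newly captured part. Markov kernels contract $\|\cdot\|_1$, so the errors add. There are $O(\ell/(h\sqrt d))$ active cycles, and $\sum_kU_kq_k\le1$. Therefore
$$\mathbb E\Big\|\hat p_\delta-U_0\gamma-\sum_{j\ge1}\Big(\sum_{k\text{ active for }j}U_kq_k\Big)\nu_j*\phi_\delta\Big\|_1\lesssim m\ell^4\eta .$$

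The function $F$ changes negligibly in quiet cycles, and $1-F(t_{k_0})$ is negligible. So the second claim of Lemma A.7 telescopes to $U_k=F(t_k)^\theta+O(\ell^4\eta)$. Across the cycles active for class $j$, $F$ falls from $S_j$ to $S_{j-1}$, up to negligible terms. Since $U_kq_k=U_k-U_{k-1}$, the coefficient of $\nu_j*\phi_\delta$ is $S_j^\theta-S_{j-1}^\theta+O(\ell^4\eta)$. Likewise $U_0=\alpha_0^\theta+O(\ell^4\eta)$.

Finally, $\|\gamma-\nu_0*\phi_\delta\|_1\lesssim1/v$, and normalizing $\mu^{(\theta)}$ has negligible expected cost. ∎

*Proof of Theorem 3.2.* Apply (3) with $Q_k'=Q_k^0$. The Gaussian chain is independent of the codes and ends within $O(h\sqrt d)$ of $\nu_0*\phi_\delta$. Lemma A.3 handles the quiet cycles.

In an active cycle, $|Z_k'|\le2\sqrt{vd}$ except with negligible probability. For such $z$, $Q_k^0(z,\cdot)$ is within $d^{-4}$ of $\phi_b(\cdot-z)$. By Lemma A.5(a) and the bounds following (7), it remains to treat a single candidate.

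Put $X_i=B\max_{i'\le i}w_{i'}$ and $X_{-1}=0$. By (10), for a constant $C_2\ge1$,
$$X_i\le C_2Be^u\,e^{C_2X_{i-1}} .$$
Let $y_i=\log_{m-i}B$, and suppose that $Be^u\le y_0/(2C_2^2)$. We claim that $X_i\le y_i/(2C_2)$ for all $i<m$. This holds for $i=0$, and the inductive step follows from $y_0e^{y_{i-1}/2}\le e^{y_{i-1}}=y_i$. Thus $X_{m-1}\le\ell$ and $|x_m-z|/\sqrt b\lesssim\ell/\sqrt B$. By (7), such candidates contribute $O(\ell\eta h\sqrt d)$ per cycle.

By (5), a candidate with larger $u$ exists with probability $O\big(B(f(t_k)+\ell/d)/y_0\big)$. By (6), the sum of $B(f(t_k)+\ell/d)$ over active cycles is $O(1)$. These candidates therefore contribute $O(1/\log_mB)$ in total. All other terms sum to $O(m\ell^2\eta)$. ∎

## Appendix B: Evaluating the Exponent

### B.1 Proof of Proposition 3.3

**(a)** For $m=1$, we have $\bar w=1/(1+B\zeta)\le1/3$ once $\zeta\ge2/B$. Hence $\theta\lesssim1/B$.

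Now let $m\ge2$ and $k=\lfloor m/2\rfloor$. The variables $X_i=\frac Bm\frac{w_i}{1-w_i}$ increase with $i$ and satisfy
$$X_0=\frac1{m\zeta},\qquad X_{i+1}=X_i\exp\frac{X_i}{1+mX_i/B}.$$
Let $E(x)=xe^x$, let $E^{-i}$ be the $i$-fold iterate of its inverse, and put $\psi_i(y)=1/E^{-i}(y)$.

*Estimates on $\psi_i$.* For $y\ge e$ we have $\frac12\log y\le E^{-1}(y)\le\log y$. By induction, $\frac14\log_iy\le E^{-i}(y)\le\log_iy$ whenever $\log_iy\ge3$. So the first index $i_*$ with $\psi_i\ge1/e$ is $\log^*y+O(1)$. Also
$$\psi_{i+1}-\psi_i=\psi_{i+1}\big(1-e^{-1/\psi_{i+1}}\big).$$
This increment lies in $(0,1)$ and is at least $1-1/(2\psi_{i+1})$. For $i\ge i_*$ it is bounded below by a positive constant, and hence by $1-C/(i-i_*+1)$. Summing gives
$$\psi_i(y)\le i+1,\qquad \psi_i(y)=(i-\log^*y)_++O(\log(i+2)).\tag{13}$$

*Upper bound.* If $m\zeta\ge\psi_k(B^{1/4})$, then $X_k\le E^k(X_0)\le B^{1/4}$, so $w_0,\dots,w_k\le B^{-1/2}$. Thus $\bar w\le\frac12-\frac1{2m}+B^{-1/2}$, and the integrand of (2) is at most $1/B$. Therefore
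$$\theta\le\tfrac2m\psi_k(B^{1/4})+O(1/B).$$

*Lower bound.* We claim that $m\zeta\le e^{-1/\sqrt B}\psi_i(B^2)$ implies $X_i\ge B^2$. This is immediate if some earlier $X_{i'}$ is at least $4\log B$. Otherwise $X_{i'+1}\ge e^{-a}E(X_{i'})$ for all $i'<i$, where $a=16m\log^2B/B$. Since $e^{-a}E(x)\ge E(e^{-a}x)$ and $ma\le B^{-1/2}$, we get $X_i\ge E^i(e^{-ma}X_0)\ge B^2$.

Under this condition, $w_{i'}\ge1-1/B$ for all $i'\ge i$. Taking $i=k$ gives $\bar w\ge\frac12-\frac1B$. Taking $i=k-1$ gives $\bar w\ge\frac12+\frac1m-\frac1B$. By (13), these ranges of $\zeta$ lie in $(0,1]$. Hence
$$\theta\gtrsim\tfrac1m\psi_k(B^2),\qquad \theta\ge\tfrac2m\psi_{k-1}(B^2)-O(B^{-1/2}).$$
For fixed $k$, both $\psi_k(B^2)$ and $\psi_k(B^{1/4})$ are of order $1/\log_kB$. The uniform formula follows from (13), because $\log^*B^2$ and $\log^*B^{1/4}$ both equal $\log^*B+O(1)$.

**(b)** Here $\bar w=w_{m-1}$, and $w_i$ is nondecreasing in $i$. The variables $X_i=\kappa Bw_i$ satisfy
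$$X_i=(1-w_i)\frac\kappa\zeta\,e^{X_{i-1}},\qquad X_{-1}=0 .$$
If $\zeta\ge e\kappa$, then all $X_i\le1$. So $\theta\le2e\kappa+O(1/B)$.

Suppose $\zeta\le e\kappa/(1+a)$, where $4B^{-1/2}\le a\le1$. As long as $w_i\le B^{-1/2}$, we have $X_i\ge(1+a/2)e^{X_{i-1}-1}$. Since $X_0\ge1/e$ and $e^{X-1}\ge X$, the sequence reaches $3$ within $O(1/a)$ steps. After that, $X_i-2\ge e^{X_{i-1}-2}$. Since $X_i\le B$, some $i\le\log^*B+O(1/a)$ must have $w_i>B^{-1/2}$. All later weights are then at least $1-1/B$.

Take $a=C/(m-\log^*B)$ with $C$ large. If $a>1$, the claim is trivial. Otherwise $\theta\ge2e\kappa-O(a)$. ∎

### B.2 Proof of Corollary 3.4

In the stated range of $K$, we have $\eta\lesssim\ell^{-6}$ and $\log^*d-1\le\log^*B\le\log^*d$. For $m\le\ell$, the error $m\eta\ell^4$ tends to zero and $m\le B^{1/8}$.

Let $\mathcal O$ be the union of the balls of radius $2\sqrt{\delta d}$ around all atoms. Each ball has volume at most $(8\pi e\delta)^{d/2}$, so $\mathbb E\,(\nu_0*\phi_\delta)(\mathcal O)\le(4\delta)^{d/2}$. For $j\ge1$, the measure $\nu_j*\phi_\delta$ puts all but an exponentially small fraction of its mass in $\mathcal O$. Consequently $\mathbb E\,\mathrm{TV}(\nu_0*\phi_\delta,p_\delta)=1-\alpha_0+o(1)$, and
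$$|\alpha_0^\theta-\alpha_0|-o(1)\le\mathbb E\,\mathrm{TV}(\mu^{(\theta)}*\phi_\delta,\ p_\delta)\le C|\theta-1|+o(1).\tag{14}$$

If $m\le\log^*d-C_\varepsilon$, then $\log_mB$ exceeds any prescribed constant once $C_\varepsilon$ is large. Theorem 3.2 gives (a). Part (b) follows from Theorem 3.1, Proposition 3.3(b) and (14).

For Euler splitting, Theorem 3.1 and (14) show that the error tends to zero exactly when $\theta\to1$. By Proposition 3.3(a), $\theta\to0$ along any subsequence with $m$ bounded. If $m\to\infty$, then $\theta=(1-2\log^*d/m)_++o(1)$. Hence $\theta\to1$ if and only if $m/\log^*d\to\infty$. ∎
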